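# Effective Resistance Is the Optimal Error Constant in Monte-Carlo Graph Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo graph search with effective-resistance exploration is known to estimate the root value with expected error at most $C_H/\sqrt n$ after $n$ simulations, provided optimal actions are unique. We determine the best asymptotic constant. Each planning problem defines a network whose conductances are set by the sampling policy. If $\mathcal R^*$ is its smallest attainable effective resistance, our search has expected error at most $(\sqrt{2\mathcal R^*/\pi}+o(1))/\sqrt n$. The guarantee is nonasymptotic, permits tied optimal actions, and covers sample sharing across depths in cyclic problems. A local minimax lower bound, over instances that preserve the ties to first order, matches this constant for all adaptive searches. We also prove that exploration through shared successors can reduce the required budget by an arbitrarily large factor. This gain is unavailable to any search that concentrates on optimal actions, including GS-Power-UCT-ER and every algorithm with sublinear regret.

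## 1 Introduction

Monte-Carlo Tree Search estimates the value of a root state from simulated trajectories (Kocsis & Szepesvári, 2006). Polynomial exploration gives expected error $O(n^{-1/2})$ at a fixed horizon (Shah et al., 2022; Dam et al., 2024), and GS-Power-UCT keeps this rate when paths are merged (Tran et al., 2026). Anonymous (2026) adds a bonus inspired by effective resistance (ER). Their Theorem 1 shows that the resulting algorithm, GS-Power-UCT-ER, satisfies

$$\mathbb E|\widehat V_n-V^*(s_0)|\le C_H/\sqrt n. \tag{1}$$

That theorem requires a unique optimal action at every node, and its constant has no matching lower bound. The authors leave open whether shared-successor exploration brings an advantage. Their extension to cyclic graphs is conditional.

The exponent in (1) cannot be improved in general. This leaves the question: *what is the smallest constant, and how must a search explore to attain it?* A poor action may lead quickly to a noisy state that optimal play reaches only rarely. Selecting that action then improves the estimate of the optimal value.

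We measure this effect by an effective resistance $\mathcal R^*$. An estimator corresponds to a unit current through the optimal actions, and its variance is the energy of that current. The sampling policy supplies the conductances. Our algorithm, graph search with minimum resistance (GS-MR), optimizes both.

1. **The optimal constant.** GS-MR replaces $C_H$ by $\sqrt{2\mathcal R^*/\pi}+o(1)$, and no search has a smaller local minimax constant (Theorems 1 and 2). Under the assumptions of (1), the budget needed to approach this constant is polynomial in the graph size and the inverse gap.
2. **Ties and cycles.** Neither theorem requires unique optimal actions. Both allow samples to be pooled across depths, without a merging bias or an additional concentration premise.
3. **An advantage from shared successors.** With unique optimal actions and state–depth sharing, searches that concentrate on optimal play are limited by the variance $\sigma^2$ of the optimal return (Theorem 3). We show that $\sigma^4\le\mathcal R^*\le\sigma^2$, characterize when $\mathcal R^*<\sigma^2$, and give instances with $\mathcal R^*=16\sigma^4$.

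The planning model comes from Tran et al. (2026) and Anonymous (2026). The closest statistical precedent is Glynn et al. (2020), who optimize sampling frequencies to compare two given Markov chains, using one chain to reach states needed by the other. Our estimator has the doubly robust form of Kallus & Uehara (2020). Section 6 describes these connections and what we add to them.

## 2 Shared samples and flows

Consider a finite layered graph with root $s_0$, nodes $v=(s,h)$ at depths $0\le h<H$, and a sink $\dagger$. Every node is reachable with positive probability under some policy. There are $N$ node–action pairs $e=(v_e,a)$.

Each pair has a known *label* $q(e)$, and $e\in q$ means $q(e)=q$. Selecting $e$ draws a fresh response $X=(R,S)$ from an unknown law $P_{q(e)}$. Here $R\in[0,1]$, and $S$ takes at most $M$ values. At depth $h$, the response pays $r_e(X)=\ell_hR$. It leads to $s_e(X)=(S,h+1)$, or to the sink if $h=H-1$. The known weights $\ell_h\ge0$ sum to one.

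Two labelings are of particular interest:

- **State–depth sharing:** $q(e)=e$.
- **Full-state sharing:** $q((s,h),a)=(s,a)$, for a stationary and possibly cyclic problem.

The model of (1) is obtained by normalizing returns to $[0,1]$, absorbing the discount into $\ell_h$, and treating terminal evaluation as a last, separately labeled step. We take terminal evaluations to have fixed laws. If only their means are fixed, randomized rounding to the endpoints of their range ensures this.

A *search* runs $n$ simulations from the root to the sink and returns an estimate $\widehat V_n$. Its actions may be randomized and may depend on all earlier responses.

**Values and gaps.** Functions on nodes vanish at the sink. Write $P_e$ for the law of the next node and $P_eu$ for the corresponding expectation. Define

$$Y_e=r_e+V^*(s_e),\qquad Q_e^*=\mathbb EY_e,\qquad V^*(v)=\max_aQ^*_{v,a}.$$

Put $\sigma_e^2=\operatorname{Var}(Y_e)$ and $\Delta_e=V^*(v_e)-Q_e^*$. The optimal pairs form $A=\{e:\Delta_e=0\}$. Let $\Delta$ be the smallest positive gap, with $\Delta=\infty$ if there is none.

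**Flows.** For a real vector $f$ indexed by pairs, let

$$\operatorname{div}f(v)=\sum_af_{v,a}-\sum_ef_eP_e(v),\qquad v\ne\dagger.$$

We call $f$ a *unit flow* if $\operatorname{div}f=\mathbf 1_{s_0}$. Negative entries are allowed. Every unit flow satisfies

$$\sum_ef_e\big(u(v_e)-P_eu\big)=u(s_0)\quad\text{for all }u. \tag{2}$$

The nonnegative unit flows form the polytope $\mathcal D$ of *occupancies*. The selection probabilities of any policy, even a history-dependent one, belong to $\mathcal D$. Conversely, $\mu\in\mathcal D$ is generated by the policy $\pi_\mu(a\mid v)=\mu_{v,a}/\mu(v)$, where $\mu(v)=\sum_a\mu_{v,a}$. The choice is arbitrary when $\mu(v)=0$. Write $\mu_q=\sum_{e\in q}\mu_e$.

The *size* of a unit flow is the least $\Lambda$ such that $|f|\le\Lambda\nu$ coordinatewise for some $\nu\in\mathcal D$. It is finite and at least one. Occupancies have size one.

## 3 Effective resistance of a planning problem

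**Definition 1 (Minimum resistance).** With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, set

$$\mathcal E(f,\mu)=\sum_q\frac{\operatorname{Var}_{P_q}\big(\sum_{e\in q}f_eY_e\big)}{\mu_q},\qquad \mathcal R^*=\inf_{\mu\in\mathcal D}\ \inf_f\ \mathcal E(f,\mu), \tag{3}$$

where $f$ ranges over unit flows supported on $A$.

Only the flow is restricted to optimal pairs. The sampling policy may use every action.

With state–depth sharing, the energy is $\sum_ef_e^2\sigma_e^2/\mu_e$. Suppose also that transitions are deterministic, and give each optimal edge resistance $\sigma_e^2/\mu_e$. By Thomson's principle (Doyle & Snell, 1984), the inner infimum in (3) is then the electrical effective resistance between root and sink.

Put $\xi_e=Y_e-Q_e^*$ and $y_q(f)=\sum_{e\in q}f_e\xi_e$. Norms and inner products at label $q$ are those of $L^2(P_q)$, and $\langle g,y\rangle=\sum_q\langle g_q,y_q\rangle$.

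**Proposition 1 (Attainment and a dual certificate).** *The infimum in (3) is attained, and $\mathcal R^*\le1/4$. If $\mathcal R^*>0$, there are bounded, mean-zero functions $g_q$ such that*

$$\langle g,y(f)\rangle=1\quad\text{for every unit flow $f$ supported on }A, \tag{4}$$

$$\sum_q\mu_q\|g_q\|^2\le1/\mathcal R^*\quad\text{for every }\mu\in\mathcal D. \tag{5}$$

When optimal actions are unique, the only unit flow on $A$ is the optimal occupancy $d^*$. We then write $\mathcal R_0=\mathcal E(d^*,d^*)$ for the resistance obtained by always playing optimally.

**Proposition 2 (Effect of shared successors).** *Assume state–depth sharing and unique optimal actions. Let the optimal return have variance $\sigma^2>0$, and put*

$$\Sigma=\max_{\mu\in\mathcal D}\sum_{e:d_e^*>0}\mu_e\sigma_e^2.$$

*Then $\mathcal R_0=\sigma^2$ and $\sigma^4\le\sigma^4/\Sigma\le\mathcal R^*\le\sigma^2$. Moreover, $\mathcal R^*<\sigma^2$ if and only if $\Sigma>\sigma^2$.*

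Both propositions are proved in Appendix A.

**Example 1 (A suboptimal shortcut).** Let $H=2$ and $0<p<1$. One root action pays $1/2$ and leads to $w$ with probability $p$, and otherwise to $w'$. The other pays zero and always leads to $w$. The single action at $w$ pays $0$ or $1/2$ with equal probability, and that at $w'$ pays $1/4$. Only the pair at $w$ has positive variance. Hence

$$\mathcal R_0=\sigma^2=p/16,\qquad \mathcal R^*=p^2/16=16\sigma^4.$$

**Example 2 (Backward current).** Take deterministic edges $s_0x$, $s_0y$, $xw$, $yw$, $yw'$, $w\dagger$, and $w'\dagger$, all with mean reward $1/6$. Only the rewards on $s_0y$ and $w\dagger$ are random. Every action is optimal, and every trajectory contains a noisy edge. Nevertheless, the signed flow along $s_0\to x\to w\leftarrow y\to w'\to\dagger$ has zero energy. Negative entries are therefore needed in (3).

## 4 Algorithm

GS-MR takes a budget $n$ and one parameter $2\le\lambda\le n^{1/8}$. It does not need the gaps, the variances, or the graph size. Set $m=\lceil n/\lambda\rceil$ and $k=n-m$.

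Let $T_q$ count the responses observed with label $q$, and let $\widehat P_q$ be their empirical law. In the *empirical model*, an unsampled label pays zero and leads to the sink. This model has occupancy polytope $\widehat{\mathcal D}$.

**Pilot simulations.** Before each of the first $m$ simulations, compute

$$B_e=\frac1{1+T_{q(e)}}+\sum_{w\ne\dagger}\widehat P_e(w)\max_aB_{w,a}. \tag{6}$$

During that simulation, select actions maximizing $B$. Afterwards update the counts and the empirical model.

**Resistance minimization.** Freeze the empirical model after the pilot. Let $U(v)$ and $U_e$ be its optimal node and action values, and put

$$\widehat Y_e=r_e+U(s_e),\qquad \widehat\Delta_e=U(v_e)-U_e,\qquad \widehat A=\{e:\widehat\Delta_e\le1/\lambda\}.$$

Define $\widehat{\mathcal E}$ as in (3), using $\widehat P$ and $\widehat Y$. Let $(\widehat f,\widehat\mu)$ solve

$$\min\big\{\widehat{\mathcal E}(f,\mu):\ \mu\in\widehat{\mathcal D},\ f\text{ is an empirical unit flow on }\widehat A,\ |f|\le\lambda\mu\big\}. \tag{7}$$

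This is a convex program with a continuous objective on a compact polytope. Taking both variables equal to an empirical optimal occupancy shows that it is feasible. Only empirically reachable pairs enter it.

**Simulation and estimation.** Run $\pi_{\widehat\mu}$ for $k$ further simulations. Give a response $X$ with label $q$ the score

$$\psi_q(X)=\frac1{\widehat\mu_q}\sum_{e\in q}\widehat f_e\big(\widehat Y_e(X)-U(v_e)\big), \tag{8}$$

with $\psi_q=0$ if $\widehat\mu_q=0$. Let $Z_t$ be the total score of simulation $t$, and set

$$\widetilde V_n=U(s_0)+\frac1k\sum_{t=1}^kZ_t.$$

Return the projection $\widehat V_n$ of $\widetilde V_n$ onto the interval with center $U(s_0)$ and radius $\lambda/\sqrt n$.

## 5 Convergence guarantees

We first bound the error of GS-MR, then prove that its constant is optimal, and finally compare it with searches that concentrate on optimal actions.

### 5.1 Convergence of GS-MR

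**Theorem 1 (Root-value error).** *There is an absolute constant $c$ such that the following holds for every instance and every $2\le\lambda\le n^{1/8}$, with $\Gamma=(NM\log n)^c$. First,*

$$\mathbb E|\widehat V_n-V^*(s_0)|\le\Gamma\lambda/\sqrt n. \tag{9}$$

*Second, let $\Lambda$ be the size of a flow attaining $\mathcal R^*$. If $\lambda\ge\max\{2/\Delta,\Gamma\Lambda\}$, then*

$$\mathbb E|\widehat V_n-V^*(s_0)|\le\sqrt{\frac{2(\mathcal R^*+\Gamma\Lambda/\lambda)}{\pi n}},\qquad \mathbb E|\widehat V_n-V^*(s_0)|^2\le\frac{\mathcal R^*+\Gamma\Lambda/\lambda}{n}. \tag{10}$$

With $\lambda=n^{1/8}$, every fixed instance eventually meets the condition. This gives (1) with asymptotic constant $\sqrt{2\mathcal R^*/\pi}$.

Unique optimal actions give $\Lambda=1$. The remainder in (10) then falls below any $\varepsilon>0$ at a budget polynomial in $N$, $M$, $1/\Delta$, and $1/\varepsilon$. No lower bound on transition probabilities, reachability, or variances is needed.

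The choice $\lambda=\min\{n^{1/8},(\log n)^{c+1}\}$ has the same asymptotic constant. By (9), it also achieves the rate $n^{-1/2}$ up to logarithms, uniformly over all gaps.

**Corollary 1 (Unknown budget).** *Perform independent runs with budgets $n_i=i^9$ and parameters $n_i^{1/8}$, for $i=2,3,\dots$. After $n$ simulations, average the unprojected estimates of the completed runs with weights proportional to $n_i$. On every instance, the mean squared error is at most $(\mathcal R^*+o(1))/n$.*

Appendix B proves both results.

### 5.2 Optimality of the constant

An estimator can always be tailored to one instance, so we compare searches on shrinking neighborhoods. Fix an instance $P$ with optimal set $A$, and let

$$\mathcal U_n=\left\{P':\ \left|\frac{dP'_q}{dP_q}-1\right|\le n^{-1/3}\text{ for all }q,\quad \Delta_e(P')\le n^{-3/4}\text{ for all }e\in A\right\}.$$

The second condition keeps ties intact at the scale of the estimation error. If optimal actions are unique, it follows from the first for large $n$. For $j\in\{1,2\}$, define

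$$\mathrm{Risk}_{n,j}=n^{j/2}\sup_{P'\in\mathcal U_n}\mathbb E_{P'}|\widehat V_n-V^*_{P'}(s_0)|^j.$$

Write $\kappa_1(x)=\sqrt{2x/\pi}$ and $\kappa_2(x)=x$.

**Theorem 2 (Exact local minimax risk).** *For every instance, every sequence of searches, and $j\in\{1,2\}$,*

$$\liminf_{n\to\infty}\mathrm{Risk}_{n,j}\ge\kappa_j(\mathcal R^*).$$

*For GS-MR with $\lambda=n^{1/8}$, the limit exists and equals $\kappa_j(\mathcal R^*)$.*

The competing search may know $P$. Its estimate need not be unbiased, and its sampling frequencies need not converge.

### 5.3 The advantage of shared-successor exploration

Call a sequence of searches *greedy at $P$* if the expected number of simulations containing a suboptimal action is $o(n)$.

**Theorem 3 (Limit of greedy search).** *If $P$ has unique optimal actions, every sequence of searches that is greedy at $P$ satisfies*

$$\liminf_{n\to\infty}\mathrm{Risk}_{n,j}\ge\kappa_j(\mathcal R_0),\qquad j\in\{1,2\}.$$

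Every algorithm with sublinear expected regret is greedy. So is GS-Power-UCT-ER, with any bonus allowed in (1). Indeed, Anonymous (2026, Lemma 7 and Section D.4) shows that the fraction of suboptimal selections among the first $n$ visits to any node tends to zero in probability. A node receives at most $n$ visits in $n$ simulations.

Theorem 3 allows an arbitrary final estimator, so no further processing of these algorithms' trajectories can close the gap between $\mathcal R_0$ and $\mathcal R^*$. In Example 1, their local minimax mean squared error is asymptotically at least $1/p$ times that of GS-MR. Appendix C proves Theorems 2 and 3.

## 6 Related work and scope

**Tree and graph search.** Shah et al. (2022), Dam et al. (2024), Tran et al. (2026), and Anonymous (2026) establish convergence rates for particular backup rules. We keep the simulation model and error criterion of the last two papers and change the algorithm. Theorem 3 shows that a different selection rule is necessary whenever $\mathcal R^*<\mathcal R_0$.

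**Worst-case reinforcement learning.** Zhang et al. (2024) attain minimax episodic regret up to logarithms at every budget. Zamir et al. (2026) remove the logarithms for large budgets. Averaging the returns of such algorithms yields root-value guarantees with better worst-case size dependence than we prove in (9). On a fixed instance, however, these algorithms are subject to Theorem 3.

**Evaluation and experimental design.** For fixed target and sampling policies, $\sum_ed_e^2\sigma_e^2/\mu_e$ is the known efficiency bound for off-policy evaluation (Jiang & Li, 2016; Kallus & Uehara, 2020). Glynn et al. (2020) minimize an analogous variance for two Markov chains, over designs with limiting sampling frequencies. Mukherjee et al. (2022) derive variance-reducing sampling proportions for a given policy on trees.

Our additions concern the optimal value with ties, signed flows, pooling across depths, and a finite-budget bound that is independent of reachability. The two-stage design follows Hahn et al. (2011), and the inverse-count pilot follows Ménard et al. (2021). The lower bound adapts the local minimax method of Hájek (1972), with a dual certificate in the spirit of Elfving (1952).

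**Resistance and estimation.** Barooah & Hespanha (2008) identify effective resistance with the error covariance of the best linear unbiased estimator from relative measurements. Anonymous (2026, Remark 2) offers a heuristic variance interpretation of the ER bonus. Theorems 1 and 2 give an exact relation for adaptive stochastic planning.

## 7 Conclusion

Minimum effective resistance determines the first-order cost of estimating a root value by graph search. GS-MR attains it with tied actions and with sharing across depths. Shared successors can reduce the asymptotic variance from $\sigma^2$ to order $\sigma^4$, but obtaining this gain requires sustained sampling of suboptimal actions.

# Appendix

## A Structural resistance bounds

**Proof of Proposition 1.** Let $\mathbb H$ be the finite-dimensional space of vectors $y=(y_q)$ with $y_q\in\operatorname{span}\{\xi_e:e\in q\}$. Define

$$\Phi(y)=\min_{\mu\in\mathcal D}\sum_q\|y_q\|^2/\mu_q.$$

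The minimum exists by compactness and lower semicontinuity. It is finite because the uniform policy has positive occupancy. It is positive for $y\ne0$ because $\mu_q\le H$. Joint convexity of the summands makes $\Phi$ convex. Since $\Phi$ is also even and homogeneous of degree two, $\sqrt\Phi$ is a norm.

The vectors $y(f)$, for unit flows $f$ on $A$, form a nonempty affine subspace $\mathcal Y\subseteq\mathbb H$. Its distance from the origin in this norm is $\sqrt{\mathcal R^*}$, and the distance is attained.

For the occupancy $d$ of an optimal policy, Cauchy–Schwarz within each label gives $\mathcal E(d,d)\le\sum_ed_e\sigma_e^2$. Under that policy, the centered return is the sum of the martingale differences $\xi_e$ along the trajectory. Thus $\sum_ed_e\sigma_e^2$ is the variance of a variable in $[0,1]$, which is at most $1/4$.

Suppose $\mathcal R^*>0$. The linear functional on $\operatorname{span}\mathcal Y$ that equals one on $\mathcal Y$ has norm $1/\sqrt{\mathcal R^*}$. Extend it to $\mathbb H$ by Hahn–Banach and represent it as $\langle g,\cdot\rangle$ with $g\in\mathbb H$. The functions $g_q$ are bounded and centered, and they satisfy (4).

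Given $\mu\in\mathcal D$, put $x=\sum_q\mu_q\|g_q\|^2$ and $y_q=\mu_qg_q$. Then

$$x=\langle g,y\rangle\le\sqrt{\Phi(y)/\mathcal R^*}\le\sqrt{x/\mathcal R^*},$$

which proves (5). ∎

**Proof of Proposition 2.** The preceding variance identity gives $\mathcal R_0=\sum_ed_e^*\sigma_e^2=\sigma^2$. Cauchy–Schwarz gives $\sigma^4\le\mathcal E(d^*,\mu)\Sigma$ for every $\mu\in\mathcal D$.

To bound $\Sigma$, run any policy. Let $W_h\in[0,1]$ be the reward collected before depth $h$ plus the optimal value of the current node. Conditionally on the past and on selecting $e$,

$$\mathbb E(1-W_{h+1})^2=(1-W_h+\Delta_e)^2+\sigma_e^2\ge(1-W_h)^2+\sigma_e^2.$$

Taking expectations and summing gives $\Sigma\le1$.

Always $\Sigma\ge\sigma^2$, and equality forces $\mathcal R^*=\sigma^2$ by the bounds just proved. If $\Sigma>\sigma^2$ and $\mu$ attains $\Sigma$, the derivative of $\mathcal E(d^*,(1-t)d^*+t\mu)$ at zero is $\sigma^2-\Sigma<0$. ∎

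## B Convergence proofs for GS-MR

We write $x\lesssim y$ if $x\le(NM\log n)^{c'}y$ for an absolute constant $c'$. The symbol $O_*(y)$ denotes a quantity whose absolute value is $\lesssim y$. Since $H\le N$ and $n\ge256$, this notation absorbs absolute constants and fixed powers of $H$. These factors are never compounded over depths or simulations.

The choice of $m$ and $\lambda$ gives

$$\frac{\lambda^2}{\sqrt m}\le\frac1\lambda,\quad \max\Big\{\frac{\lambda^2}{m},\lambda n^{-3/4}\Big\}\le\frac1{\lambda\sqrt n},\quad n^{-3/4}\le\min\Big\{\frac1{\sqrt m},\frac1{2\lambda}\Big\},\quad \frac nk\le1+\frac3\lambda. \tag{11}$$

### B.1 Accuracy of the pilot

Let $\mathrm{Hel}^2(p,p')=\sum_x(\sqrt{p_x}-\sqrt{p'_x})^2$. At the end of the pilot, define

$$\epsilon_q=(1+T_q)^{-1/2},\qquad D=U-V^*,\qquad z_e^2=\epsilon_{q(e)}^2+D(v_e)^2+P_e(D^2)+\widehat P_e(D^2),$$

with $z_e\ge0$. Both $Y_e$ and $\widehat Y_e$ lie in $[0,1]$, and $|D|\le1$.

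**Lemma 1 (Accuracy under every policy).** *There is a pilot event $\mathcal G$ of probability at least $1-2n^{-2}$ on which the following hold.*

*(a) For $e,e'\in q$, each of $\mathrm{Hel}(P_e,\widehat P_e)$, $|(\widehat P_q-P_q)\widehat Y_e|$, and $|(\widehat P_q-P_q)(\widehat Y_e\widehat Y_{e'})|$ is $\lesssim\epsilon_q$.*

*(b) The true and empirical occupancies $\nu,\widehat\nu$ of any Markov policy satisfy*

$$\sum_e\big(\sqrt{\nu_e}-\sqrt{\widehat\nu_e}\big)^2\lesssim1/m,\qquad \|\nu-\widehat\nu\|_1\lesssim m^{-1/2}.$$

*(c) Every $\nu\in\mathcal D\cup\widehat{\mathcal D}$ satisfies $\sum_e\nu_ez_e^2\lesssim1/m$ and $\sum_e\nu_ez_e\lesssim m^{-1/2}$. In particular, $|D(s_0)|\lesssim m^{-1/2}$.*

**Proof.** *Step 1: Concentrate each response stream.* Generate in advance an i.i.d. stream for each label. At most $nH$ entries are used. For the empirical successor law $\widehat p$ of the first $T\ge1$ entries, the method of types gives

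$$\mathbb P\big(\mathrm{KL}(\widehat p\|p)>x\big)\le(T+1)^Me^{-Tx}.$$

Recall that $\mathrm{Hel}^2\le\mathrm{KL}$. Also apply Hoeffding's inequality to the functions $R^j\mathbf 1\{S=s\}$, for $j=0,1,2$.

Take a union bound over labels, successors, and $T\le nH$. With probability at least $1-n^{-2}$, all these Hellinger distances and moment errors are $\lesssim(1+T)^{-1/2}$. The functions $\widehat Y_e$ and $\widehat Y_e\widehat Y_{e'}$ are combinations of at most $3M$ such functions, with coefficients bounded by two. This proves (a), which is trivial when $T_q=0$. The Hellinger bound holds at every pilot time.

*Step 2: Compare occupancies.* Fix a pilot time and a Markov policy. Put $G(\nu)=\sum_e\nu_e/(1+T_{q(e)})$, using the counts at that time.

Consider the hybrid path laws that use true transitions before depth $h$ and empirical transitions from depth $h$ on. Consecutive hybrids have squared Hellinger distance

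$$\sum_{e\text{ at depth }h}\nu_e\,\mathrm{Hel}^2(P_e,\widehat P_e).$$

By the triangle inequality and Cauchy–Schwarz, the true and empirical path laws have squared distance $\lesssim G(\nu)$. Exchanging the two models gives the same bound with $G(\widehat\nu)$. Taking marginals at each depth cannot increase Hellinger distance, so

$$\sum_e\big(\sqrt{\nu_e}-\sqrt{\widehat\nu_e}\big)^2\lesssim\min\{G(\nu),G(\widehat\nu)\}. \tag{12}$$

For $0\le\phi_e\le1$, we also have

$$\sum_e\widehat\nu_e\phi_e\le2\sum_e\nu_e\phi_e+2\sum_e\big(\sqrt{\nu_e}-\sqrt{\widehat\nu_e}\big)^2, \tag{13}$$

and the same inequality with $\nu$ and $\widehat\nu$ exchanged. Hence $G(\nu)\lesssim G(\widehat\nu)\lesssim G(\nu)$.

*Step 3: Sum the inverse counts.* Let $G_t$ use the counts before pilot simulation $t$, and let $\nu_t$ be the true occupancy of the policy then chosen. Rule (6) maximizes $G_t$ over empirical occupancies. Step 2 therefore gives $\max_{\mathcal D}G_t\lesssim G_t(\nu_t)$.

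Let $F_t\in[0,H]$ be the sum of $1/(1+T_q)$ along simulation $t$, with counts frozen at its start. Its conditional mean is $G_t(\nu_t)$. At the $i$-th selection of a pair, the frozen count of its label is at least $i-1$. Thus $\sum_tF_t\le N(1+\log m)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process

$$\exp\Big(H^{-1}\sum_{i\le t}\big(G_i(\nu_i)/2-F_i\big)\Big)$$

is a supermartingale. By Markov's inequality, with probability at least $1-n^{-2}$,

$$\sum_{t\le m}G_t(\nu_t)\le2N(1+\log m)+4H\log n.$$

Counts only increase, so the final function $G$ satisfies $\max_{\mathcal D}G\lesssim1/m$. Equation (12) and Cauchy–Schwarz now prove (b).

*Step 4: Bound the value errors.* Part (a) and the Bellman equations give

$$|D(v)|\le\max_{e:v_e=v}\big\{C\epsilon_{q(e)}+P_e|D|\big\}$$

for one number $C\lesssim1$. Let $\pi'$ be a Markov policy maximizing the true expected sum of $\epsilon_q$ from every node. Backward induction bounds $|D(v)|$ by $C$ times that expected sum. Consequently,

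$$D(v)^2\le C^2H\,\mathbb E_{\pi'}\Big[\sum_{\text{steps}}\epsilon_q^2\ \Big|\ \text{start at }v\Big].$$

For $\nu\in\mathcal D$, apply the final bound of Step 3 to the policy that switches from $\pi_\nu$ to $\pi'$ at depth $h$. Summing over $h$ yields $\sum_v\nu(v)D(v)^2\lesssim1/m$. By (13), the same holds for empirical occupancies.

Flow conservation now gives $\sum_e\nu_eP_e(D^2)\lesssim1/m$ and $\sum_e\widehat\nu_e\widehat P_e(D^2)\lesssim1/m$. Equation (13) transfers each term of $z_e^2$ to the other model. Cauchy–Schwarz gives the bound on $\sum_e\nu_ez_e$. ∎

**Lemma 2 (Gaps and energies).** *On $\mathcal G$, every pair satisfies $|\widehat\Delta_e-\Delta_e|\lesssim z_e$. Let $\mathcal E'$ be the energy formed from $P$ and $\widehat Y$. If $\nu\in\widehat{\mathcal D}$ and $|f|\le\lambda\nu$, then $\mathcal E(f,\nu)$, $\mathcal E'(f,\nu)$, and $\widehat{\mathcal E}(f,\nu)$ differ by $O_*(1/\lambda)$.*

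**Proof.** The first claim follows from

$$\widehat\Delta_e-\Delta_e=D(v_e)-P_eD-(\widehat P_{q(e)}-P_{q(e)})\widehat Y_e.$$

Each energy has the form $\sum_{q:\nu_q>0}\nu_q^{-1}\sum_{e,e'\in q}f_ef_{e'}C_{ee'}$ for a covariance matrix $C$. Replacing $\widehat P$ by $P$ changes an entry by $O_*(\epsilon_q)$. Replacing $\widehat Y$ by $Y$ changes it by at most $z_e+z_{e'}$, because $\|\widehat Y_e-Y_e\|\le z_e$. The energy differences are therefore

$$\lesssim\lambda^2\sum_{q:\nu_q>0}\frac1{\nu_q}\sum_{e,e'\in q}\nu_e\nu_{e'}(z_e+z_{e'})=2\lambda^2\sum_e\nu_ez_e\lesssim1/\lambda,$$

by Lemma 1(c) and (11). ∎

### B.2 Comparison with a true flow

We allow very small positive gaps, as needed for Theorem 2.

**Assumption 1 (Comparison flow).** No gap lies in $(n^{-3/4},2/\lambda)$. The unit flow $f$ has size at most $\Lambda$ and is supported on $A_n=\{e:\Delta_e\le n^{-3/4}\}$. The occupancy $\mu\in\mathcal D$ satisfies $\mathcal E(f,\mu)\le1$. Finally, $\lambda\ge4(H+1)\Lambda$.

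**Lemma 3 (Energy of the selected flow).** *Under Assumption 1, on $\mathcal G$,*

$$\mathcal E'(\widehat f,\widehat\mu)\le\mathcal E(f,\mu)+O_*(\Lambda/\lambda).$$

**Proof.** We construct a feasible point of (7) with nearly the same energy as $(f,\mu)$.

*Step 1: Move the flow to the empirical model.* Choose $\nu\in\mathcal D$ with $|f|\le\Lambda\nu$. Let $\widehat\nu$ and $\mu^0$ be the empirical occupancies of $\pi_\nu$ and $\pi_\mu$. Set

$$f_e^0=(f_e/\nu_e)\,\widehat\nu_e\,\mathbf 1\{e\in\widehat A\}.$$

For $e\in A_n\setminus\widehat A$, we have $|\widehat\Delta_e-\Delta_e|\ge1/(2\lambda)$, and hence $1\lesssim\lambda^2z_e^2$. Lemma 1 and (11) give

$$\|f^0-f\|_1\le\Lambda\|\widehat\nu-\nu\|_1+\Lambda\sum_{e\in A_n\setminus\widehat A}\nu_e\lesssim\Lambda\big(m^{-1/2}+\lambda^2/m\big)\lesssim\Lambda m^{-1/2}.$$

*Step 2: Restore conservation.* Let $b=\mathbf 1_{s_0}-\widehat{\operatorname{div}}f^0$, using the empirical divergence. Since $|f^0|\le\Lambda\widehat\nu$ and $\Lambda\ge1$, we have $|b(v)|\le2\Lambda\widehat\nu(v)$. Since $\mathbf 1_{s_0}=\operatorname{div}f$, we also have

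$$\|b\|_1\le2\|f^0-f\|_1+\sum_e|f_e|\,\|P_e-\widehat P_e\|_1\lesssim\Lambda m^{-1/2}.$$

Fix a policy that maximizes $U_e$ at every node. Let $\widehat d^{\,v}$ be its empirical occupancy when started at $v$. This vector is supported on $\widehat A$, has empirical divergence $\mathbf 1_v$, and has total mass at most $H$. Thus

$$f^1=f^0+\sum_vb(v)\widehat d^{\,v}$$

is an empirical unit flow on $\widehat A$, and $\|f^1-f\|_1\lesssim\Lambda m^{-1/2}$.

*Step 3: Dominate the corrected flow.* For $0\le h\le H$, let $\nu^h$ be the empirical occupancy obtained by following $\pi_\nu$ before depth $h$ and the fixed policy thereafter. Then $\nu^H=\widehat\nu$, and $\nu^h\ge\sum_{v\text{ at depth }h}\widehat\nu(v)\widehat d^{\,v}$ for $h<H$. Hence $|f^1|\le2\Lambda\sum_{h=0}^H\nu^h$. Put

$$\alpha=\frac{2(H+1)\Lambda}{\lambda}\le\frac12,\qquad \mu^1=(1-\alpha)\mu^0+\frac{2\Lambda}{\lambda}\sum_{h=0}^H\nu^h.$$

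Then $\mu^1\in\widehat{\mathcal D}$ and $|f^1|\le\lambda\mu^1$, so $(f^1,\mu^1)$ is feasible in (7).

*Step 4: Compare the energies.* Let $\omega_q=y_q(f^1)/\mu_q^1$, with $\omega_q=0$ when $\mu_q^1=0$. Then $\|\omega_q\|\le\lambda$, and

$$\begin{aligned}
\mathcal E(f^1,\mu^1)&=\sum_q\big(2\langle\omega_q,y_q(f^1)\rangle-\mu_q^1\|\omega_q\|^2\big)\\
&\le\sum_q\big(2\langle\omega_q,y_q(f)\rangle-(1-\alpha)\mu_q\|\omega_q\|^2\big)+2\lambda\|f^1-f\|_1+\lambda^2\|\mu^0-\mu\|_1\\
&\le\frac{\mathcal E(f,\mu)}{1-\alpha}+O_*(\lambda^2m^{-1/2}).
\end{aligned}$$

The last line follows by completing the square and using $\Lambda\le\lambda$. It is at most $\mathcal E(f,\mu)+O_*(\Lambda/\lambda)$. Finally, $\widehat{\mathcal E}(\widehat f,\widehat\mu)\le\widehat{\mathcal E}(f^1,\mu^1)$ by optimality. Applying Lemma 2 to both sides proves the claim. ∎

### B.3 Bias and variance

**Lemma 4 (Conditional moments).** *Under Assumption 1, conditionally on any pilot history in $\mathcal G$,*

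$$|\mathbb E\widetilde V_n-V^*(s_0)|\lesssim\frac1{\lambda\sqrt n},\qquad \operatorname{Var}(Z_1)\le\mathcal E(f,\mu)+O_*(\Lambda/\lambda).$$

*For every pilot history, $|Z_1|\le H\lambda$.*

**Proof.** The constraint $|\widehat f|\le\lambda\widehat\mu$ gives $|\psi_q|\le\lambda$, which proves the last claim.

Let $\bar\mu$ be the true occupancy of $\pi_{\widehat\mu}$, and put

$$c_q=P_q\psi_q,\qquad \delta_e=P_{q(e)}\widehat Y_e-U(v_e)=-\Delta_e+P_eD-D(v_e).$$

Then $\mathbb EZ_1=\sum_q\bar\mu_qc_q$ and $\sum_q\widehat\mu_qc_q=\sum_e\widehat f_e\delta_e$. Apply (2) to $\widehat f$ and $D$ in the empirical model. The pilot error $D(s_0)$ cancels, leaving

$$\mathbb E\widetilde V_n-V^*(s_0)=-\sum_e\widehat f_e\Delta_e+\sum_e\widehat f_e(P_e-\widehat P_e)D+\sum_q(\bar\mu_q-\widehat\mu_q)c_q. \tag{14}$$

*The first sum.* If $e\in\widehat A\setminus A_n$, then $\Delta_e\ge2/\lambda$ and $|\widehat\Delta_e-\Delta_e|\ge\Delta_e/2$. Lemma 2 gives $\Delta_e\lesssim z_e$, and therefore $\Delta_e\le\lambda\Delta_e^2/2\lesssim\lambda z_e^2$. Thus every $e\in\widehat A$ satisfies

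$$\Delta_e\lesssim n^{-3/4}+\lambda z_e^2,\qquad |\delta_e|\lesssim n^{-3/4}+z_e. \tag{15}$$

By Lemma 1(c), the first sum is $O_*(\lambda n^{-3/4}+\lambda^2/m)$.

*The second sum.* Cauchy–Schwarz gives

$$|(P_e-\widehat P_e)D|\le\mathrm{Hel}(P_e,\widehat P_e)\sqrt{2P_e(D^2)+2\widehat P_e(D^2)}\lesssim z_e^2.$$

The second sum is therefore $O_*(\lambda/m)$.

*The third sum.* Put $a_q=|\sqrt{\bar\mu_q}-\sqrt{\widehat\mu_q}|$. Grouping pairs into labels cannot increase Hellinger distance, so $\sum_qa_q^2\lesssim1/m$. Jensen's inequality, (15), and (11) give

$$\sum_q\widehat\mu_qc_q^2\le\lambda^2\sum_{e\in\widehat A}\widehat\mu_e\delta_e^2\lesssim\lambda^2/m. \tag{16}$$

We have $|\bar\mu_q-\widehat\mu_q|\le2a_q\sqrt{\widehat\mu_q}+a_q^2$ and $|c_q|\le\lambda$. Cauchy–Schwarz bounds the third sum by $O_*(\lambda/m)$. Substitution in (14), followed by (11), proves the bias bound.

*The variance.* Decompose

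$$Z_1=\sum_{\text{steps}}(\psi_q-c_q)+\sum_{\text{steps}}c_q.$$

The first part is a sum of martingale differences, even if labels repeat within a simulation. By Lemmas 1 and 3, its second moment is

$$\sum_q\bar\mu_q\operatorname{Var}_{P_q}(\psi_q)\le\mathcal E'(\widehat f,\widehat\mu)+\lambda^2\|\bar\mu-\widehat\mu\|_1\le\mathcal E(f,\mu)+O_*(\Lambda/\lambda).$$

The second part has second moment at most

$$H\sum_q\bar\mu_qc_q^2\le2H\sum_q(\widehat\mu_q+a_q^2)c_q^2\lesssim\lambda^2/m\le\lambda^{-2}.$$

Apply Minkowski's inequality and square, using $\mathcal E(f,\mu)\le1$ and $1\le\Lambda\le\lambda$. ∎

### B.4 Root convergence

We use the mean central limit theorem of Goldstein (2010). For $k$ i.i.d. centered variables $W_i$ with variance $s^2>0$, the Wasserstein-1 distance between $\sum_iW_i/(s\sqrt k)$ and a standard normal variable is at most $\mathbb E|W_1|^3/(s^3\sqrt k)$. For bounded variables it implies

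$$\mathbb E\Big|\frac1k\sum_iW_i\Big|\le\sqrt{\frac{2s^2}{\pi k}}+\frac{\|W_1\|_\infty}{k}. \tag{17}$$

This also holds when $s=0$.

**Proposition 3 (Error for a comparison flow).** *For a sufficiently large absolute exponent $c$, Assumption 1 and $\lambda\ge\Gamma\Lambda$ imply (10) with $\mathcal R^*$ replaced by $\mathcal E(f,\mu)$.*

**Proof.** On $\mathcal G$, Lemma 1 gives $|D(s_0)|\lesssim\sqrt{\lambda/n}$. For large enough $c$, the condition $\lambda\ge\Gamma$ yields $|D(s_0)|\le\lambda/\sqrt n$. The projection interval then contains $V^*(s_0)$, so projection cannot increase the error.

Given the pilot, the variables $Z_t$ are i.i.d. By Lemma 4 and (11), on $\mathcal G$,

$$n\,\mathbb E\big[(\widetilde V_n-V^*(s_0))^2\mid\text{pilot}\big]\le\mathcal E(f,\mu)+O_*(\Lambda/\lambda).$$

Equation (17), with $\|W_1\|_\infty\le2H\lambda$, similarly gives

$$\sqrt n\,\mathbb E\big[|\widetilde V_n-V^*(s_0)|\mid\text{pilot}\big]\le\sqrt{\tfrac2\pi\big(\mathcal E(f,\mu)+O_*(\Lambda/\lambda)\big)}+O_*(1/\lambda).$$

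Outside $\mathcal G$, the error of $\widehat V_n$ is at most two, and this event has probability at most $2n^{-2}$. Take expectations. Since the square root above is $\lesssim1$, squaring absorbs the additive term into $O_*(\Lambda/\lambda)$. ∎

**Proof of Theorem 1.** We always have $|\widehat V_n-V^*(s_0)|\le|D(s_0)|+\lambda/\sqrt n$. Lemma 1 therefore proves (9).

If $\lambda\ge2/\Delta$, no gap lies in $(0,2/\lambda)$, and $A_n=A$. Choose $c$ large enough that $\Gamma\ge4(H+1)$. A minimizing pair from Proposition 1 then satisfies Assumption 1, and Proposition 3 proves (10). ∎

**Proof of Corollary 1.** Here constants may depend on the instance. The unprojected error is at most $1+H\lambda$, so the complement of $\mathcal G$ is negligible. By Lemma 4, run $i$ has variance at most $(\mathcal R^*+o(1))/n_i$ and bias $O(n_i^{-5/8}\log^c n_i)$.

If run $i$ is the last completed run, the completed budget is asymptotic to $i^{10}/10$, and also to $n$. Independence bounds the variance of the weighted average by $(\mathcal R^*+o(1))/n$. Its bias is

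$$O\Big(i^{-10}\sum_{j\le i}j^{27/8}\log^c i\Big)=O(i^{-45/8}\log^c i)=o(n^{-1/2}).$$

This proves the claim. ∎

## C Local minimax proofs

Fix the instance $P$. In this section, constants may depend on it. Let $g$ be bounded and centered and satisfy (4). For small $|\theta|$, define

$$dP_q^\theta=(1+\theta g_q)\,dP_q.$$

These instances have the same reachable graph as $P$.

### C.1 A least favorable family

**Lemma 5 (Values along the family).** *We have $V_\theta^*(s_0)=V^*(s_0)+\theta+O(\theta^2)$, and $\Delta_e(P^\theta)=O(\theta^2)$ for every $e\in A$.*

**Proof.** Let $\pi$ be a deterministic Markov policy using only pairs in $A$. Write $d_\theta^{v,\pi}$ for its occupancy from $v$ under $P^\theta$. Telescoping $V^*$ along the trajectory gives

$$V_\theta^\pi(v)-V^*(v)=\sum_ed_\theta^{v,\pi}(e)\,P_{q(e)}^\theta\xi_e=\theta\langle g,y(d_0^{v,\pi})\rangle+O(\theta^2).$$

For two such policies, $d_0^{v,\pi}-d_0^{v,\pi'}$ is supported on $A$ and has zero divergence. Adding it to a unit flow on $A$ gives another such flow. By (4), the coefficient of $\theta$ is therefore independent of $\pi$. At the root it equals one.

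For small $|\theta|$, pairs outside $A$ remain suboptimal. Thus $V_\theta^*(v)$ and every $Q_\theta^*(v,a)$ with $(v,a)\in A$ are values at $v$ of policies of the above form. Both claims follow. ∎

**Lemma 6 (Risk from an information bound).** *Let $I_n=n^{-1}\sum g_q(X)^2$, summed over all responses of a search. Suppose that $I>0$ and $\mathbb P_P(I_n>I+\varepsilon)\to0$ for every $\varepsilon>0$. Then $\liminf_n\mathrm{Risk}_{n,j}\ge\kappa_j(1/I)$ for $j=1,2$.*

**Proof.** *Step 1: Expand the likelihood.* Put $\theta=t/\sqrt n$ with $|t|\le n^{1/10}$. By Lemma 5, all these instances belong to $\mathcal U_n$ for large $n$, and

$$\sqrt n\big(V_\theta^*(s_0)-V^*(s_0)\big)=t+O(n^{-3/10}). \tag{18}$$

Let $S_n=n^{-1/2}\sum g_q(X)$. The action probabilities cancel in the likelihood ratio of the complete search record. There are $nH$ responses, so this ratio is

$$L_t=\prod\big(1+tg_q(X)/\sqrt n\big)=\exp\big(tS_n-t^2I_n/2+O(n^{-1/5})\big). \tag{19}$$

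The remainder is uniform over $t$ and over records.

*Step 2: Restrict to a typical event.* Fix $B,\varepsilon>0$. Give $t$ the prior $\mathcal N(0,B^2)$ conditioned on $|t|\le n^{1/10}$. Under $P$, the martingale property gives $\mathbb ES_n^2\le H\|g\|_\infty^2$. Hence

$$\mathcal F_n=\{|S_n|\le n^{1/20},\ I_n\le I+\varepsilon\}$$

has $P$-probability tending to one.

Successive conditioning gives $\mathbb E_PL_t^2\le\exp(Ht^2\|g\|_\infty^2)$. By Cauchy–Schwarz, $\mathcal F_n$ has probability tending to one under $P^{t/\sqrt n}$ for each fixed $t$. Dominated convergence gives the same conclusion under the prior mixture.

*Step 3: Bound the posterior risk.* Put $J=I_n+B^{-2}$. By (19), the posterior density on its support is at least $1-o(1)$ times the density of $\mathcal N(S_n/J,1/J)$.

Fix $K>0$. On $\mathcal F_n$, for large $n$, the support contains every point within $K$ standard deviations of $S_n/J$. Let $\varphi$ be the standard normal density. By symmetry and convexity, the loss integrated against the normal density over this interval is smallest when the estimate is its center. Every estimate of $t$ therefore has posterior $j$-th power loss at least

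$$(1-o(1))(I+\varepsilon+B^{-2})^{-j/2}\int_{-K}^K|x|^j\varphi(x)\,dx.$$

Apply this to $\sqrt n(\widehat V_n-V^*(s_0))$ and average over the record. By (18) and Minkowski's inequality, the same asymptotic bound holds for the normalized root-value risk. A supremum is at least a prior average. Letting $B,K\to\infty$ and $\varepsilon\to0$ proves the claim. ∎

### C.2 Optimality and greedy search

**Proof of Theorem 2.** *Lower bound.* There is nothing to prove if $\mathcal R^*=0$. Otherwise take $g$ from Proposition 1.

Conditionally on earlier simulations, the next simulation has some occupancy $\mu\in\mathcal D$. Its sum of $g_q(X)^2$ is bounded and has conditional mean $\sum_q\mu_q\|g_q\|^2\le1/\mathcal R^*$. The average of the centered sums has variance $O(1/n)$. Thus Lemma 6 applies with $I=1/\mathcal R^*$.

*Upper bound.* Fix $0<\varepsilon<1/2$ and a minimizing pair $(f,\mu)$. Mix $\mu$ with a small amount of the uniform policy's occupancy, so that $\mu>0$ and $\mathcal E(f,\mu)\le\mathcal R^*+\varepsilon<1$.

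Take any sequence $P_n\in\mathcal U_n$. For large $n$, the gaps on $A$ are at most $n^{-3/4}$, and all other gaps exceed $2/\lambda$.

Choose one pair of $A$ at each node. Keep the other coordinates of $f$ fixed, and solve the conservation equations of $P_n$ for the chosen coordinates in order of depth. This gives unit flows $f_n\to f$ supported on $A$.

The occupancies $\mu_n$ of $\pi_\mu$ under $P_n$ converge to $\mu>0$. Hence the sizes of $f_n$ are bounded, and the energies of $(f_n,\mu_n)$ under $P_n$ converge to $\mathcal E(f,\mu)$. Proposition 3 bounds the limit superior of the normalized risk along $P_n$ by $\kappa_j(\mathcal R^*+\varepsilon)$. The sequence and $\varepsilon$ were arbitrary. ∎

**Proof of Theorem 3.** Assume $\mathcal R_0>0$. Put

$$g_q=\frac{y_q(d^*)}{d_q^*\mathcal R_0}$$

when $d_q^*>0$, and $g_q=0$ otherwise. Since $d^*$ is the only unit flow on $A$, condition (4) holds. Also, $\sum_qd_q^*\|g_q\|^2=1/\mathcal R_0$.

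Let $\mu_t$ be the conditional occupancy of simulation $t$, and let $p_t$ be its conditional probability of using a suboptimal action. Coupling it with optimal play until the first such action gives $\|\mu_t-d^*\|_1\le2Hp_t$.

Greediness gives $n^{-1}\sum_t\mathbb Ep_t\to0$. Together with the martingale variance bound used above, this shows that $I_n\to1/\mathcal R_0$ in probability. Lemma 6 completes the proof. ∎

## D Extensions, limitations, and open problems

**Interpretation of the guarantees.** The results concern root-value estimation. They do not establish an advantage for action recommendation or for return under replanning, and we report no experiments.

**Near ties.** With ties, Theorem 2 is exact on neighborhoods that preserve them to first order. The gain from ties is not claimed uniformly over gaps of order $n^{-1/2}$, where our guarantee is (9). The exact local constant in that regime remains open.

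**Finite budgets.** The exponent $c$ and the power $1/8$ are not optimized, and the resulting thresholds are large. With ties, a minimizing signed flow may also have large size. Proposition 3 permits comparison with smaller flows. In particular, the best mixture of optimal policies has size one.

**Computation.** GS-MR stores an empirical model, performs dynamic programming during the pilot, and solves one convex program. Whether updates along the sampled path alone can attain $\mathcal R^*$ with a comparable finite-budget guarantee is open.
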